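# A short proof of the O(1/k) convergence rates of the linearized generalized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract** Fang, He, Liu and Yuan established worst-case $\mathcal O(1/k)$ rates, ergodic and nonergodic, for the linearized generalized alternating direction method of multipliers on two-block convex programs. We give a short proof of both. An intermediate point, measured in a block-diagonal seminorm, splits each iteration into two halves, and each half is described by an identity valid for arbitrary sequences. Applied to the errors, these identities give the ergodic rate. Applied to successive differences, they show that two residual sequences interlace, which gives the nonergodic rate. We allow positive semidefinite proximal terms in both subproblems, provided the subproblems are solvable, and any relaxation factor in $(0,2)$, or in $(0,2]$ for the ergodic rate. The published ergodic bound is recovered unchanged. The published nonergodic bound is recovered for all $k\ge0$ under a condition on the initial point that its original proof uses tacitly, and for all $k\ge2$ without that condition. An example shows that it can otherwise fail at $k=0$ and $k=1$.

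**Keywords** Convex optimization · Alternating direction method of multipliers · Relaxation · Convergence rate

**Mathematics Subject Classification** 90C25 · 65K05

## 1 Introduction

We consider the two-block convex program

$$\min\{f_1(x)+f_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1}$$

Here $f_1:\mathbb R^{n_1}\to\mathbb R$ and $f_2:\mathbb R^{n_2}\to\mathbb R$ are convex, $\mathcal X$ and $\mathcal Y$ are nonempty closed convex sets, $A\in\mathbb R^{n\times n_1}$, $B\in\mathbb R^{n\times n_2}$ and $b\in\mathbb R^n$.

The alternating direction method of multipliers (ADMM) [5,6] minimizes the augmented Lagrangian of (1) in $x$ and $y$ in turn, and then updates a multiplier $\gamma$. Eckstein and Bertsekas [3] added a relaxation factor $\alpha$, obtaining the generalized ADMM (GADMM). Fang, He, Liu and Yuan [4] combined it with proximal terms, which can be chosen to linearize the subproblems:

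$$\begin{aligned}
x^{t+1}&\in\operatorname*{argmin}_{x\in\mathcal X}\Big\{f_1(x)-x^TA^T\gamma^t+\tfrac\rho2\|Ax+By^t-b\|^2+\tfrac12\|x-x^t\|_{G_1}^2\Big\},\\
y^{t+1}&\in\operatorname*{argmin}_{y\in\mathcal Y}\Big\{f_2(y)-y^TB^T\gamma^t+\tfrac\rho2\|\alpha(Ax^{t+1}+By^t-b)+B(y-y^t)\|^2+\tfrac12\|y-y^t\|_{G_2}^2\Big\},\\
\gamma^{t+1}&=\gamma^t-\rho\big(\alpha(Ax^{t+1}+By^t-b)+B(y^{t+1}-y^t)\big),
\end{aligned}\tag{2}$$

where $\rho>0$ and $\|v\|_G^2=v^TGv$. The case $G_1\succ0$, $G_2=0$ is their linearized GADMM (L-GADMM), and the case $G_1,G_2\succ0$ is their doubly linearized GADMM (DL-GADMM). For $\alpha\in(0,2)$ and $B$ of full column rank, their main result is an $\mathcal O(1/k)$ bound on the gap at the averaged iterate and on the squared length of the last step. See [4, Theorems 2 and 6] for the L-GADMM and [4, Theorems 7 and 10] for the DL-GADMM.

The proof in [4] extends the work of He and Yuan [8,9] on the case $\alpha=1$. It writes (2) as a prediction followed by a correction and computes with three block matrices; an abstract form of this technique is given in [10]. The nonergodic rate then needs two more arguments, one for the monotonicity of the step lengths and one for a cross term between $y$ and $\gamma$.

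Other analyses are available. Adona, Gonçalves and Melo [1] embed (2) in a hybrid proximal extragradient framework. They allow semidefinite proximal terms and obtain a best-iterate bound, as well as ergodic bounds that include $\alpha=2$. H. Sun [14] estimates a partial gap, treating $\alpha<1$ and $\alpha\ge1$ separately. For the unrelaxed ADMM, Lu and Yang [12] obtain a very short ergodic proof by reordering the updates into a proximal point step. A reformulation of that kind with proximal terms appears in [13]. It relaxes all variables at once, so in general it describes a different iteration from (2).

Our aim is a direct proof of both rates for (2). We place a point $z^{t+1}$ between the iterates $w^t$ and $w^{t+1}$, and compute the change of a squared seminorm over each half of the iteration. The two resulting identities are the only computation in Sects. 3 and 4. They replace the prediction and correction matrices, the monotonicity argument and the cross-term estimate, and they treat the L-GADMM and the DL-GADMM together.

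Several ingredients are known. The variable $\gamma+\rho By$ is the Douglas–Rachford variable of [3], and the expression (5) below occurs in substance in [14, (2.31)]. Starting the cycle at a different update is the idea behind [12,13]. Deducing a last-iterate rate from summability and monotonicity is standard [2,9]. Our contribution is the pair of identities in Lemma 1 and the interlacing in Lemma 3.

Section 2 fixes the assumptions and notation. Section 3 proves the ergodic bound of [4]. Section 4 proves the nonergodic bound under the initial condition that [4] uses implicitly, together with an $\mathcal O(1/k)$ bound for every initial point. Section 5 shows that without this condition the bound printed in [4] holds for $k\ge2$ and can fail for $k=0,1$. Section 6 concludes.

## 2 Preliminaries

Throughout, $\alpha\in(0,2]$, the matrices $G_1,G_2$ are symmetric positive semidefinite, and the subproblems in (2) are assumed to have solutions. Solvability is automatic under the hypotheses of [4], which make both subproblems strongly convex. We impose no rank condition on $B$.

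Write $u=(x,y)$, $w=(x,y,\gamma)$, $f(u)=f_1(x)+f_2(y)$, $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^n$ and
$$F(w)=(-A^T\gamma,\ -B^T\gamma,\ Ax+By-b).$$
The set $\Omega^*$ of primal-dual solutions of (1) consists of the points $w^*\in\Omega$ such that

$$f(u)-f(u^*)+(w-w^*)^TF(w^*)\ge0\qquad\forall w\in\Omega.\tag{3}$$

The bounds of [4] are stated in terms of

$$H=\begin{pmatrix}G_1&0&0\\0&G_2+\frac\rho\alpha B^TB&\frac{1-\alpha}\alpha B^T\\0&\frac{1-\alpha}\alpha B&\frac1{\alpha\rho}I\end{pmatrix},\qquad
\tilde w^t=\begin{pmatrix}x^{t+1}\\y^{t+1}\\\gamma^t-\rho(Ax^{t+1}+By^t-b)\end{pmatrix},\tag{4}$$

and $\tilde u^t=(x^{t+1},y^{t+1})$.

Replacing $(A,B,b,\gamma)$ by $(\sqrt\rho A,\sqrt\rho B,\sqrt\rho\,b,\gamma/\sqrt\rho)$ turns $\rho$ into $1$ and changes neither side of the bounds in Theorems 1–3. **We therefore take $\rho=1$ from now on.** Then

$$\|w\|_H^2=\|x\|_{G_1}^2+\|y\|_{G_2}^2+\tfrac1\alpha\|\gamma+By\|^2-2\gamma^TBy.\tag{5}$$

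This is nonnegative, because $\|\gamma+By\|^2\ge4\gamma^TBy$ and $\alpha\le2$. We also use the block-diagonal seminorm

$$\|(x,y,s)\|_D^2=\|x\|_{G_1}^2+\|y\|_{G_2}^2+\tfrac1\alpha\|s\|^2.$$

With an *arbitrary* sequence $\{w^t\}_{t\ge-1}$ we associate, for $t\ge0$,

$$\begin{gathered}
s^t=\gamma^t+By^t,\qquad r^t=\tfrac1\alpha(s^t-s^{t+1}),\qquad \tilde\gamma^t=\gamma^t-r^t,\qquad z^t=(x^t,\,y^{t-1},\,s^t),\\
p^{t+1}=A^T\tilde\gamma^t+G_1(x^t-x^{t+1}),\qquad q^t=B^T\gamma^t+G_2(y^{t-1}-y^t),\qquad b^t=Ax^{t+1}+By^t-r^t.
\end{gathered}\tag{6}$$

All these quantities depend linearly on the sequence.

For the iterates of (2) we set $w^{-1}:=w^0$. The multiplier update says that $r^t=Ax^{t+1}+By^t-b$, so $\tilde\gamma^t$ is the last block of $\tilde w^t$. The gradients of the smooth parts of the two subproblems at their solutions are $-p^{t+1}$ and $-q^{t+1}$. Let $\theta_1$ and $\theta_2$ be $f_1$ and $f_2$ plus the indicator functions of $\mathcal X$ and $\mathcal Y$. Then (2) gives

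$$b^t=b,\qquad p^{t+1}\in\partial\theta_1(x^{t+1}),\qquad q^{t+1}\in\partial\theta_2(y^{t+1})\qquad(t\ge0).\tag{7}$$

## 3 The $\mathcal O(1/k)$ rate in the ergodic sense

We begin with the identities for the two halves $w^t\to z^{t+1}$ and $z^t\to w^t$.

**Lemma 1** *For every sequence $\{w^t\}_{t\ge-1}$ and every $t\ge0$,*

$$\|w^t\|_H^2-\|z^{t+1}\|_D^2=2(x^{t+1})^Tp^{t+1}-2(\tilde\gamma^t)^Tb^t+\|x^t-x^{t+1}\|_{G_1}^2+(2-\alpha)\|r^t\|^2,\tag{8}$$

$$\|z^t\|_D^2-\|w^t\|_H^2=2(y^t)^Tq^t+\|y^{t-1}-y^t\|_{G_2}^2.\tag{9}$$

*Proof* We use (5) and the expansion $\|v\|_G^2-\|v'\|_G^2=2v'^TG(v-v')+\|v-v'\|_G^2$. The left side of (9) equals $\|y^{t-1}\|_{G_2}^2-\|y^t\|_{G_2}^2+2(\gamma^t)^TBy^t$, which gives (9). The left side of (8) equals $\|x^t\|_{G_1}^2-\|x^{t+1}\|_{G_1}^2$ plus

$$\begin{aligned}
\tfrac1\alpha\big(\|s^t\|^2-\|s^t-\alpha r^t\|^2\big)-2(\gamma^t)^TBy^t
&=2(\gamma^t+By^t)^Tr^t-\alpha\|r^t\|^2-2(\gamma^t)^TBy^t\\
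&=2(\gamma^t-r^t)^T(r^t-By^t)+(2-\alpha)\|r^t\|^2.
\end{aligned}$$

Since $r^t-By^t=Ax^{t+1}-b^t$, this gives (8). □

We first apply the identities to the errors $w^t-w$.

**Lemma 2** *Let $\{w^t\}$ be generated by (2), and put*
$$\delta_t=\|x^t-x^{t+1}\|_{G_1}^2+\|y^t-y^{t+1}\|_{G_2}^2+(2-\alpha)\|r^t\|^2.$$
*For all $w\in\Omega$ and $k\ge0$,*

$$2\sum_{t=0}^k\big[f(\tilde u^t)-f(u)+(\tilde w^t-w)^TF(w)\big]+\sum_{t=0}^k\delta_t\le\|w^0-w\|_H^2.\tag{10}$$

*Proof* For the constant sequence $w$, the quantities $r^t,\tilde\gamma^t,p^{t+1},q^t,b^t$ equal $0,\gamma,A^T\gamma,B^T\gamma,Ax+By$. Apply (8) at $t$ and (9) at $t+1$ to the sequence $\{w^t-w\}$, and add. By linearity and (7),

$$\begin{aligned}
&\tfrac12\big(\|w^t-w\|_H^2-\|w^{t+1}-w\|_H^2-\delta_t\big)\\
&\quad=(x^{t+1}-x)^T(p^{t+1}-A^T\gamma)+(y^{t+1}-y)^T(q^{t+1}-B^T\gamma)+(\tilde\gamma^t-\gamma)^T(Ax+By-b)\\
&\quad\ge f(\tilde u^t)-f(u)+(\tilde w^t-w)^TF(w).
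\end{aligned}$$

The last step uses the subgradient inequalities for $p^{t+1}$ and $q^{t+1}$. Summing over $t$ proves (10). □

**Theorem 1** *Let $\{w^t\}$ be generated by (2) with $\alpha\in(0,2]$ from any initial point. For $k\ge0$, the average $\hat w_k=\frac1{k+1}\sum_{t=0}^k\tilde w^t$ lies in $\Omega$, and its primal part $\hat u_k$ satisfies*

$$f(\hat u_k)-f(u)+(\hat w_k-w)^TF(w)\le\frac{\|w^0-w\|_H^2}{2(k+1)}\qquad\forall w\in\Omega.$$

*Proof* Drop the terms $\delta_t\ge0$ from (10), divide by $2(k+1)$, and use the convexity of $f$ and $\Omega$. □

This contains Theorems 2 and 7 of [4].

## 4 The $\mathcal O(1/k)$ rate in a nonergodic sense

Now let $\alpha\in(0,2)$ and $c_\alpha=\min\{1,(2-\alpha)/\alpha\}$. Put
$$d^t=z^t-z^{t+1}=(x^t-x^{t+1},\ y^{t-1}-y^t,\ \alpha r^t).$$
Comparing coefficients shows that, for any sequence,

$$c_\alpha\|d^t\|_D^2\le\|x^t-x^{t+1}\|_{G_1}^2+\|y^{t-1}-y^t\|_{G_2}^2+(2-\alpha)\|r^t\|^2.\tag{11}$$

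We call the initial point *compatible* if $B^T\gamma^0\in\partial\theta_2(y^0)$. Since $y^{-1}=y^0$, this says that the last inclusion in (7) also holds for $q^0$. Set $t_0=0$ if the initial point is compatible, and $t_0=1$ otherwise.

Applying Lemma 1 to the differences $w^t-w^{t+1}$ shows that the lengths of the $w$-steps and the $z$-steps interlace.

**Lemma 3** *Let $\{w^t\}$ be generated by (2). Then*

$$\|d^{t+1}\|_D\le\|w^t-w^{t+1}\|_H\le\|d^t\|_D\qquad(t\ge t_0).\tag{12}$$

*Proof* For the sequence $\{w^t-w^{t+1}\}$, the vectors $z^t$ and $b^t$ become $d^t$ and $b-b=0$. The remaining inner products in (8) and (9) become
$$(x^{t+1}-x^{t+2})^T(p^{t+1}-p^{t+2})\quad\text{and}\quad(y^t-y^{t+1})^T(q^t-q^{t+1}).$$
Both are nonnegative, since subdifferentials are monotone. Hence the right sides of (8) and (9) are nonnegative. □

**Theorem 2** *Let $\{w^t\}$ be generated by (2) with $\alpha\in(0,2)$, and let $w^*\in\Omega^*$. If the initial point is compatible, then*

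$$\|w^k-w^{k+1}\|_H^2\le\frac{\|w^0-w^*\|_H^2}{c_\alpha(k+1)}\qquad(k\ge0).\tag{13}$$

*For any initial point, the same bound holds for $k\ge1$ with $k$ in place of $k+1$ in the denominator.*

*Proof* Take $w=w^*$ in (10), where each bracket is nonnegative by (3). Using (12), then (11) with $y^{-1}=y^0$, and then (10), we obtain for $k\ge t_0$

$$c_\alpha(k+1-t_0)\|w^k-w^{k+1}\|_H^2\le c_\alpha\sum_{t=t_0}^k\|d^t\|_D^2\le\sum_{t=0}^k\delta_t\le\|w^0-w^*\|_H^2.\qquad\square$$

*Remark 1* For $G_2=0$, inequality (13) is the bound of [4, Theorem 6]. Compatibility is not listed among the hypotheses there. It is, however, exactly inequality (30) of [4] at $t=0$, on which that proof relies. The first step is also handled separately in [1, Lemma 3.2] and [14, Theorem 2.3].

*Remark 2* For the DL-GADMM, Theorem 2 contains [4, Theorem 10] and removes the additional term $\|y^0-y^1\|_{G_2}^2/k$ from the bound obtained in its proof. The lag in the second block of $z^t$ is what lets this case go through with no extra work.

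## 5 The nonergodic bound for an arbitrary initial point

Both rates are now proved. It remains to decide when the exact constant in (13) survives without compatibility. The first two indices must be excluded, even under all the hypotheses of [4].

*Example 1* Take $f_1=f_2=0$, $\mathcal X=\mathcal Y=\mathbb R$, $A=0$, $B=1$, $b=0$, $G_1=1$, $G_2=0$ and $\alpha=\rho=1$. Then $H=I$, $c_\alpha=1$ and $w^*=0\in\Omega^*$. The scheme (2) maps $(x,y,\gamma)$ to $(x,\gamma,0)$. Starting from $w^0=(0,0,1)$, we get $w^1=(0,1,0)$ and $w^2=0$. Thus
$$\|w^0-w^*\|_H^2=1,\qquad\|w^0-w^1\|_H^2=2,\qquad\|w^1-w^2\|_H^2=1.$$
So (13) fails at $k=0$ and at $k=1$, and the second bound of Theorem 2 is attained at $k=1$.

At every later index, (13) holds with a slightly better constant. The proof uses a two-step estimate for averaged iterations. Sharp estimates of this type are due to Lieder [11] and Gu and Yang [7]; we verify the one we need directly.

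**Theorem 3** *Let $\{w^t\}$ be generated by (2) with $\alpha\in(0,2)$ from any initial point, and let $w^*\in\Omega^*$. Then*

$$\|w^k-w^{k+1}\|_H^2\le\frac{\|w^0-w^*\|_H^2}{c_\alpha(k+2)}\qquad(k\ge2).$$

*Proof* Write $c=c_\alpha\in(0,1]$ and $\zeta^t=z^t-(x^*,y^*,\gamma^*+By^*)$. Varying one block at a time in (3) gives
$$A^T\gamma^*\in\partial\theta_1(x^*),\qquad B^T\gamma^*\in\partial\theta_2(y^*),\qquad Ax^*+By^*=b.$$
Hence for the sequence $\{w^t-w^*\}$, just as for $\{w^t-w^{t+1}\}$, the vector $b^t$ vanishes and the other inner products are nonnegative, in (8) for $t\ge0$ and in (9) for $t\ge1$. In particular, (8) at $t=0$ gives $\|\zeta^1\|_D\le\|w^0-w^*\|_H$. Adding (8) and (9) for each of the two sequences and using (11), we find for $t\ge1$

$$\begin{aligned}
E_t&:=\|\zeta^t\|_D^2-\|\zeta^t-d^t\|_D^2-c\|d^t\|_D^2\ge0,\\
E_t'&:=\|d^t\|_D^2-\|d^{t+1}\|_D^2-c\|d^t-d^{t+1}\|_D^2\ge0.
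\end{aligned}$$

Expanding the squares, with $\zeta^k=\zeta^{k-1}-d^{k-1}$, verifies

$$\|\zeta^{k-1}\|_D^2-4c\|d^k\|_D^2=\|\zeta^{k-1}-(1-c)d^{k-1}-2c\,d^k\|_D^2+(1-c)E_{k-1}+2c(E_k+E'_{k-1}).$$

So $\|\zeta^{k-1}\|_D^2\ge4c\|d^k\|_D^2$ for $k\ge2$. Summing $E_t\ge0$ over $1\le t\le k-2$ and using (12), we conclude that

$$\|w^0-w^*\|_H^2\ge\|\zeta^1\|_D^2\ge c\sum_{t=1}^{k-2}\|d^t\|_D^2+\|\zeta^{k-1}\|_D^2\ge c(k+2)\|d^k\|_D^2\ge c(k+2)\|w^k-w^{k+1}\|_H^2.\qquad\square$$

## 6 Conclusion

Both $\mathcal O(1/k)$ rates of the linearized GADMM follow from the two identities of Lemma 1, applied once to errors and once to successive differences. The argument needs only positive semidefinite proximal terms and solvable subproblems. It gives the ergodic bound of [4] for $\alpha\in(0,2]$. For $\alpha\in(0,2)$ it gives the nonergodic bound of [4] in every case except $k\in\{0,1\}$ with an incompatible initial point, where that bound is false in general.

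## References

1. Adona, V.A., Gonçalves, M.L.N., Melo, J.G.: Iteration-complexity analysis of a generalized alternating direction method of multipliers. arXiv:1705.06191 (2017)
2. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. arXiv:1406.4834 (2014)
3. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
4. Fang, E.X., He, B., Liu, H., Yuan, X.: Generalized alternating direction method of multipliers: new theoretical insights and applications. Math. Program. Comput. (2015). DOI 10.1007/s12532-015-0078-2
5. Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17–40 (1976)
6. Glowinski, R., Marrocco, A.: Approximation par éléments finis d'ordre un et résolution par pénalisation-dualité d'une classe de problèmes non linéaires. R.A.I.R.O. **R2**, 41–76 (1975)
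7. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905–1921 (2020)
8. He, B., Yuan, X.: On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. **50**, 700–709 (2012)
9. He, B., Yuan, X.: On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math. **130**, 567–577 (2015)
10. He, B., Yuan, X.: On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization. arXiv:2204.11522 (2022)
11. Lieder, F.: Projection based methods for conic programming: optimal first order complexity and norm constrained quasi Newton methods. Ph.D. thesis, Heinrich-Heine-Universität Düsseldorf (2018)
12. Lu, H., Yang, J.: On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165 (2023)
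13. Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618 (2024)
14. Sun, H.: Analysis of fully preconditioned ADMM with relaxation in Hilbert spaces with applications to imaging. arXiv:1611.04801 (2016)
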